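\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ds}{\mathrm{d}_{\mathrm{sort}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\eps}{\epsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}

\title{The Price of Polynomial Time in High Accuracy\\ Symmetric Property Estimation}
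\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many extra samples polynomial running time can cost when estimating a symmetric property of a discrete distribution. Consider an efficiently computable, $\ell_1$-Lipschitz symmetric property that a computationally unbounded estimator learns to accuracy $\eps$ from $n$ samples. For $\eps\gg n^{-1/3}$ we show that $O(n)$ samples give accuracy $3\eps$ in polynomial time. For $n^{-1/2}\le\eps\ll n^{-1/3}$ the worst case requirement is $n^{2/3}/\eps$ samples, up to an arbitrarily small power of $n$. One plug-in estimator achieves this for all such properties. Conversely, if learning parity with noise is hard, there is an explicit property for which no polynomial time estimator does better. Thus the accuracy $n^{-1/3}$ reached by Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} is a computational threshold for all estimators, including those designed for a single property.
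\end{abstract}

\section{Introduction}

Suppose we observe independent samples from an unknown distribution $p$ on $k$ symbols and wish to estimate $f(p)$, where $f$ is \emph{symmetric}, that is, unchanged when the symbols are relabeled. Entropy, support coverage and distance to uniformity are the standard examples. For each of them the optimal number of samples is known and is attained in polynomial time; see \cite{VV11,ADOS17,HO19} and the references there.

The profile maximum likelihood (PML) distribution \cite{OSVZ04} suggested a common reason for this. Acharya, Das, Orlitsky and Suresh \cite{ADOS17} proved that evaluating $f$ at the PML distribution competes with any estimator whose failure probability is small enough. At the typical failure probability of about $\exp(-n\eps^2)$, their argument covers accuracies $\eps\gg n^{-1/4}$, and Han and Shiragur \cite{HS21} extended it to $\eps\gg n^{-1/3}$. Polynomial time versions followed for $\eps\gg n^{-1/6}$ \cite{CSS19}, for $\eps\gg n^{-1/4}$ \cite{ACSS20,ACSS21}, and finally for $\eps\gg n^{-1/3}$ \cite{CJSS22}. In that range, the mere existence of a well concentrated estimator yields an efficient one, provided that $f$ itself can be evaluated.

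Han \cite{Han21} showed that, under a mild condition, a single plug-in distribution must lose a logarithmic factor in samples when $\eps\ll n^{-1/3}$. This barrier concerns estimators that do not know $f$. The additive properties behind it have near-linear time estimators that use $f$ and avoid the loss \cite{HO19}. It therefore leaves open the question that motivates the algorithmic work:
\begin{center}
\emph{Can every efficiently computable symmetric property be estimated in polynomial time\\ from the optimal number of samples? If not, how many more are needed?}
\end{center}

We answer the first part negatively under the learning parity with noise (LPN) assumption, and we settle the second up to an arbitrarily small power of $n$. If $n$ samples suffice statistically for a Lipschitz property at accuracy $\eps$ and failure probability $\delta\le1/3$, then the worst case number of samples for an efficient estimator with error $O(\eps)$ and constant confidence is governed by
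\begin{equation}\label{eq:law}
n\cdot\max\left\{1,\ \sqrt{\frac{\min(k,n^{1/3})}{n\eps^2+\log(1/\delta)}}\right\}.
\end{equation}
This many samples always suffice, and they can be necessary whenever the square root is polynomially large. The gap opens at $\eps=n^{-1/3}$ and grows to $n$ versus $n^{7/6}$ at $\eps=n^{-1/2}$.

The main difficulty in the lower bound is that $f$ must be public, easy to evaluate and estimable on the entire simplex, so it cannot contain a secret. We write Reed--Solomon codewords into the sorted probabilities, the last one at a very small amplitude, and ask whether it lies in the span of the others. Given $p$, this is answered by decoding and Gaussian elimination. Given samples, it is an instance of LPN.

For the upper bound we use a form of local moment matching \cite{HJW18} with exactly integral multiplicities. With $R$ times more samples, the error of the fitted moments shrinks by $\sqrt R$. We show that their bias shrinks by almost $R$, although the fit is constrained. We then show that this bias can be cancelled exactly by a small random perturbation in $\ell_1$.

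\paragraph{Organization:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the theorems and relates them to earlier work. Section~\ref{sec:hard} constructs the hard property, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} derives the two main theorems. The supporting lemmas are proved in the appendices.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{General notation:} We write $\Delta^k$ for the set of distributions on $[k]$ and $x_{(1)}\le x_{(2)}\le\cdots$ for the sorted entries of a vector $x$. Sorting does not increase $\ell_1$ or $\ell_\infty$ distances. Put $\ds(x,y)=\sum_i|x_{(i)}-y_{(i)}|$ and
\[
\kappa=\min(k,n^{1/3}).
\]
The notation $a\gg b$ means $a\ge n^{\Omega(1)}b$, and $\Ot,\Tt$ hide powers of $\log n$. Each theorem involves a constant $c>0$. Hidden constants and degrees of polynomials may depend on $c$, and $n$ is large in terms of $c$. We ignore the exponentially small error of sampling Poisson or rational distributions with fair coins.

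\paragraph{Properties and estimators:} A property $f:\Delta^k\to\R$ is \emph{Lipschitz} if $|f(p)-f(q)|\le\|p-q\|_1$. It need not be additive. It is \emph{$(n,\eps,\delta)$-estimable} if some function $\wh f$ of $n$ samples, possibly randomized and of arbitrary complexity, has $\Pr(|\wh f-f(p)|>\eps)\le\delta$ for every $p\in\Delta^k$. A family of properties is \emph{efficiently computable} if one algorithm evaluates it at any rational $p$ in time polynomial in the parameters of the family and the length of $p$.

\paragraph{Poisson sampling:} For a vector of rates $\lambda\in\R_{\ge0}^k$, let $\PP_\lambda$ be the law of the \emph{profile}, meaning the multiset of independent counts $\Poi(\lambda_i)$. We write $f(\lambda)$ for $f(\lambda/\|\lambda\|_1)$. If $f$ is symmetric and $(n,\eps,\delta)$-estimable, there is a randomized function $h$ of the profile with
\begin{equation}\label{eq:h}
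\PP_\lambda\big(|h-f(\lambda)|>\eps\big)\le\delta+e^{-n/4}\qquad\text{whenever }\|\lambda\|_1\ge2n .
\end{equation}
Indeed, $h$ assigns the counts to labels at random, orders the resulting sample at random, and applies $\wh f$ to its first $n$ entries. Fewer than $n$ entries occur with probability at most $e^{-n/4}$.

\paragraph{Learning parity with noise:} We use the standard decision version \cite{BFKL93} at a constant noise rate. Only polynomial hardness is required.

\begin{assumption}[LPN]\label{as:lpn}
Let $\mb$ be a uniform matrix over $\F_2$ with $d$ columns and polynomially many rows. Let $s\in\F_2^d$ be uniform and let $e$ have independent Bernoulli$(1/4)$ entries. Every family of circuits of size polynomial in $d$ has advantage $o(1)$ in distinguishing $(\mb,\mb s+e)$ from $(\mb,y)$, where $y$ is uniform and independent of $\mb$.
\end{assumption}

\section{Results}\label{sec:results}

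Our first theorem separates statistical from efficient estimation.

\begin{theorem}[Statistical-computational gap]\label{thm:lower}
Suppose Assumption~\ref{as:lpn} holds. For every $c>0$ there is $\gamma>0$ with the following property. Let $k=k(n)$ and $t=t(n)$ be positive integers with $t\le n^{-2c}\kappa$, and put $\eps=\sqrt{t/n}$. There is an efficiently computable family of Lipschitz symmetric properties $f_n$, on domains of size at most $k$, such that:
\begin{itemize}
\item $f_n$ is $(n,\eps,e^{-2t})$-estimable.
\item For every family of randomized circuits of size $\mathrm{poly}(n)$ that use at most $n^{1-c}\sqrt{\kappa/t}$ samples, and all large $n$, there is a distribution $p$ on which the circuit misses $f_n(p)$ by more than $n^\gamma\eps$ with probability greater than $1/3$.
\end{itemize}
\end{theorem}

The circuit may depend arbitrarily on $f_n$. The next theorem shows that no larger gap is possible.

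\begin{theorem}[Matching efficient estimator]\label{thm:upper}
For every $c>0$ there is an algorithm that, given positive integers $n,k,t$, draws $O\big(n^{1+c}\max\{1,\sqrt{\kappa/t}\}\big)$ samples from $p\in\Delta^k$ and returns $\wh p\in\Delta^k$ in time $\mathrm{poly}(n,k)$. Let $f$ be any symmetric property such that either
\begin{enumerate}
\item[(a)] $f$ is $(n,\eps,\delta)$-estimable with $\delta\le\min(1/3,e^{-t})$, or
\item[(b)] $f$ is Lipschitz and $(n,\eps,1/3)$-estimable with $n\eps^2\ge t$.
\end{enumerate}
Then $\Pr(|f(\wh p)-f(p)|>3\eps)\le n^{-\Omega(1)}$.
\end{theorem}

Above the threshold we can also remove the factor $n^c$.

\begin{theorem}[Constant overhead above the threshold]\label{thm:free}
For every $c>0$ there is an algorithm that draws $O(n)$ samples from $p\in\Delta^k$ and returns $\wh p\in\Delta^k$ in time $\mathrm{poly}(n,k)$ with the following guarantee. For every Lipschitz symmetric $f$ that is $(n,\eps,1/3)$-estimable with $\eps\ge n^{-1/3+c}$, we have $\Pr(|f(\wh p)-f(p)|>3\eps)\le1/10$.
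\end{theorem}

\paragraph{Applications:} Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $t$ of order $n\eps^2+\log(1/\delta)$, give \eqref{eq:law}. Here we use that a hard property can be scaled down to reach any smaller $\eps$ and remains Lipschitz. At constant confidence the picture is as follows.

\begin{cor}[The price of polynomial time]\label{cor:price}
Let $n^{1/3}\le k\le\mathrm{poly}(n)$. Consider efficiently computable Lipschitz symmetric properties on at most $k$ symbols that are $(n,\eps,1/3)$-estimable. The following numbers of samples suffice for error $3\eps$ in polynomial time.
\begin{center}
\begin{tabular}{lccc}
\toprule
accuracy & $\eps\gg n^{-1/3}$ & $n^{-1/2}\le\eps\ll n^{-1/3}$ & $\eps\le n^{-1/2}$\\
\midrule
samples & $O(n)$ & $O(n^{2/3+c}/\eps)$ & $O(n^{7/6+c})$\\
\bottomrule
\end{tabular}
\end{center}
Here $c>0$ is arbitrary. Under Assumption~\ref{as:lpn}, $+c$ cannot be replaced by $-c$ in either of the last two columns. The bound $O(n^{7/6+c})$ holds for all $\eps$ without the Lipschitz condition.
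\end{cor}

\paragraph{Comparison to efficient PML:} The guarantee of \cite{CJSS22} needs an estimator with failure probability at most $\exp(-n^{1/3+c})$. Starting from failure probability $e^{-t}$ with $t\le n^{1/3}$ and taking medians, it uses about $(n/t)^{3/2}$ samples. That is $\eps^{-3}$ for $t=n\eps^2$ and $n^{3/2}$ for $t=1$, against the optimal $n^{2/3}/\eps$ and $n^{7/6}$ here. For Lipschitz properties, Theorem~\ref{thm:free} gives sample optimality in the range of \cite{CJSS22} with no concentration hypothesis. The properties in Theorem~\ref{thm:lower} do have failure probability below $\exp(-n\eps^2)$. So under LPN, neither a better approximation to PML nor any other efficient method can extend the range $\eps\gg n^{-1/3}$ by a power of $n$.

\paragraph{Other related work:} The canonical tester of Paul Valiant \cite{Val11} handles all continuous symmetric properties. For Lipschitz ones its overhead is about $k^{o(1)}/\eps$. Additive properties are treated in \cite{VV11,HO19}. Gaps between statistical and efficient sample complexity are known in PAC learning \cite{DGR99,Ser00} and sparse PCA \cite{BR13}, and gaps between queries and time are studied in property testing \cite{FPR25}. We know of no earlier gap for efficiently computable symmetric properties of distributions.

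Several of our tools come from earlier work. Codes that both correct errors and hide information from a partial view were used by Decatur, Goldreich and Ron \cite{DGR99}. Localizing with one sample and matching unbiased moment estimates from another is due to Han, Jiao and Weissman \cite{HJW18}. Our treatment of rare symbols follows \cite{Val11}. Lemma~\ref{lem:like} adapts the doubly centered expansion and Maclaurin-type inequality of Han and Niles-Weed \cite{HNW24}. The square root saving from unbiasedness parallels the one in sample amplification \cite{AGSV20}.

\paragraph{Limitations of our work:} The lower bound is conditional. Its property is built for the purpose, and we do not know whether additive or convex properties can have such a gap. The upper bounds use estimability on all of $\Delta^k$. The degree of the running time in Theorem~\ref{thm:upper} grows as $c$ decreases, so that algorithm is not practical.

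\section{A hard symmetric property}\label{sec:hard}

Here we construct the property of Theorem~\ref{thm:lower}. The notation of this section is used again only in the proof of that theorem and in Appendix~\ref{app:hard}. Decreasing $c$ strengthens the theorem, so take $c$ rational and put $\gamma=c/10$. Let $d=\lceil n^\gamma\rceil$, let $Q$ be the largest power of two not exceeding $\kappa/d^3$, and set
\[
m=Q\log_2Q,\qquad \ell=2(d+1)m=\Tt(\kappa/d^2),\qquad N=\lfloor n^{1-c}\sqrt{\kappa/t}\rfloor .
\]
The domain is $[\ell]$. Since $\kappa\ge n^{2c}t$, we have $N\ge n$ and $Q\gg d$.

\paragraph{The code:} Take the Reed--Solomon code of length $Q$ and dimension $Q/2$ over $\F_Q$, and write each symbol in a basis over $\F_2$. This gives a binary linear code with generator matrix $\mc\in\F_2^{m\times m/2}$ and two properties.
\begin{itemize}
\item[(C1)] A message $z$ can be recovered in polynomial time from $\mc z$ with fewer than $Q/4$ bits flipped.
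\item[(C2)] Any $Q/2$ rows of $\mc$ are linearly independent.
\end{itemize}
The first is unique decoding. The second holds because any $Q/2$ symbols of a uniformly random codeword are jointly uniform.

\paragraph{Scales:} Let $g=2/(\ell(3\ell+1))$ and $r_i=g(\ell+i)$. Then $r\in\Delta^\ell$ and $1/(2\ell)\le r_i\le3/(2\ell)$. We use two amplitudes, both integer powers of two. The large amplitude $\Gamma$ is the largest one not exceeding $\frac g4\sqrt{\kappa^3/n}$, so $\Gamma\le g/4$. The small amplitude $\alpha$ is determined by
\[
H:=\frac{Q\alpha^2}{8\Gamma}\in[3d^2\eps,\,12d^2\eps).
\]
Put $\sigma=(n\ell)^{-1/2}$ and $\eps_0=\sqrt{\kappa/n}$. Then $\Gamma=\Tt(d^4\eps_0/\kappa)$, $\sigma=\Tt(d\eps_0/\kappa)$ and $\eps=O(\eps_0/d^{10})$. Therefore
\begin{equation}\label{eq:scales}
\frac\sigma\Gamma=\Tt(d^{-3}),\qquad Q\Gamma=\Tt(d\eps_0),\qquad \ell\sigma=\Tt(\eps_0/d),\qquad H=O(\eps_0/d^8).
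\end{equation}
In particular $\alpha^2/\Gamma^2=8H/(Q\Gamma)<1$. Also
\begin{equation}\label{eq:snr}
N\ell\alpha^2=\frac{8N\ell\Gamma H}{Q}=\Ot\Big(d^7\,\frac Nn\sqrt{t/\kappa}\Big)=\Ot(d^{-3}).
\end{equation}

\paragraph{The property:} Let $\ma\in\F_2^{m/2\times d}$ have columns $\ma_1,\dots,\ma_d$, and let $z\in\F_2^{m/2}$. Write the $\ell/2$ bits of $(\mc\ma_1,\dots,\mc\ma_d,\mc z)$ as signs $x_j\in\{\pm1\}$. Put $\alpha_j=\Gamma$ in the first $d$ blocks and $\alpha_j=\alpha$ in the last. Define $q=q^{\ma,z}\in\Delta^\ell$ by
\[
q_{2j-1}=r_{2j-1}+\alpha_jx_j,\qquad q_{2j}=r_{2j}-\alpha_jx_j .
\]
The entries of $q$ increase, with gaps of at least $2\Gamma$. Let $\cQ$ consist of those $q^{\ma,z}$ with $z$ in the column span of $\ma$. Define
\[
\psi(y)=\frac{\min(y^2,\Gamma^2)}{2\Gamma},\qquad G_q(p)=\sum_{i=1}^\ell\psi(p_{(i)}-q_i),\qquad f_n(p)=\frac1d\min\Big\{H,\ \min_{q\in\cQ}G_q(p)\Big\}.
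\]
Since $\psi$ is $1$-Lipschitz, each $G_q$ is Lipschitz and symmetric, and so is $f_n$. The following three lemmas are proved in Appendix~\ref{app:hard}.

\begin{lemma}[Evaluation]\label{lem:eval}
The value $f_n(p)$ can be computed exactly in deterministic polynomial time. Moreover $f_n(q^{\ma,z})$ equals $0$ if $z$ is in the column span of $\ma$, and equals $H/d$ otherwise.
\end{lemma}

\begin{lemma}[Estimation]\label{lem:est}
The property $f_n$ is $(n,\eps,e^{-2t})$-estimable.
\end{lemma}

\begin{lemma}[Indistinguishability]\label{lem:red}
Let $\ma$, $s\in\F_2^d$ and $z\in\F_2^{m/2}$ be uniform and independent. Under Assumption~\ref{as:lpn}, circuits of size $\mathrm{poly}(n)$ have advantage $o(1)$ in distinguishing $N$ samples of $q^{\ma,\ma s}$ from $N$ samples of $q^{\ma,z}$.
\end{lemma}

\section{Moment matching algorithm}\label{sec:alg}

We now describe the algorithm of Theorem~\ref{thm:upper} and state a guarantee for each step. We may assume that $c\le1/3$ is rational. We may also assume $t\le\kappa$, since decreasing $t$ weakens both hypotheses. Put $\gamma=c/7$ and
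\[
w=\frac1{\lceil n^\gamma\rceil},\qquad L=\Big\lceil\frac{50}\gamma\Big\rceil,\qquad R=\Big\lceil w^{-6}\sqrt{\kappa/t}\Big\rceil,\qquad \eta=\frac1{Rw^4}.
\]
Thus $L$ is a constant and $1/n\le\eta\le w^2\sqrt{t/\kappa}$. For a vector $v$, let $T_j(v)=\sum_iv_i^j$ and $T(v)=(T_1(v),\dots,T_L(v))$. Given $a\ge0$ and $b>0$, define polynomials $\Psi_j$ by
\begin{equation}\label{eq:Psi}
\sum_{j\ge0}\Psi_j(Z)\frac{y^j}{j!}=e^{-ay/b}\Big(1+\frac y{Rb}\Big)^Z .
\end{equation}
If $Z\sim\Poi(R(a+bu))$, the right side has mean $e^{uy}$, so $\E\Psi_j(Z)=u^j$. The constant $M_0$ below depends only on $L$ and is fixed in Lemma~\ref{lem:repair}.

\begin{algorithm}[H]
\caption{IntegralMomentMatching$(n,k,t)$}\label{alg:main}
\begin{algorithmic}[1]
\State With $\lambda=4np$, draw independent counts $Y_i,Z_i\sim\Poi(R\lambda_i)$ for $i\in[k]$.
\State\label{l:cells} Put $s(i)=\lfloor w^{-2}\sqrt{Y_i/R}\rfloor$. Call $i$ \emph{light} if $s(i)<1/w$. Group the other symbols into \emph{cells} by the value of $s(i)$.
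\State\label{l:light} Put $\wh S_j=\sum_{i\text{ light}}Z_i(Z_i-1)\cdots(Z_i-j+1)/R^j$. Give the light symbols rates $\wh\lambda_i\in[0,2w^2]$ that are multiples of $w^2/(Lk)$ and whose power sums $S'_j$ satisfy $|S'_j-\wh S_j|\le w(1+\sqrt{S'_j})$ for $j\in[L]$.
\For{each nonempty cell, with index $s$ and $M$ symbols}
\State Put $a=s^2w^4$, $b=5sw^4$ and $\wh T_j=\sum_{i\text{ in the cell}}\Psi_j(Z_i)$ for $j\in[L]$.
\State\label{l:small} If $M<M_0$, let $\wh u_i$ be the point of $[-2,2]$ nearest to $\Psi_1(Z_i)$.
\State\label{l:large} If $M\ge M_0$, let $\wh u\in[-2,2]^M$ minimize $\|T(\wh u)-\wh T\|_\infty$ up to an additive $\eta$.
\State Put $\wh\lambda_i=a+b\wh u_i$ for the symbols of the cell.
\EndFor
\State Return $\wh p=\wh\lambda/\|\wh\lambda\|_1$.
\end{algorithmic}
\end{algorithm}

The algorithm returns the uniform distribution if it would need more than $16nR$ samples, if Line~\ref{l:light} has no solution, or if $\wh\lambda=0$.

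Lines~\ref{l:light} and~\ref{l:large} are solved by dynamic programming. In Line~\ref{l:large} it suffices to search a grid of mesh at most $\eta/(L2^Lk)$. After scaling, both lines concern at most $k$ integers of magnitude $\mathrm{poly}(n,k)$. As $L$ is constant, their first $L$ power sums take $\mathrm{poly}(n,k)$ values. We list all attainable values, each with a witness, by adding one coordinate at a time. No fractional multiplicities arise.

Let $\cS$ be the set of nonempty cells. In a cell, let $u_i=(\lambda_i-a)/b$ denote the rescaled true rates.

\begin{lemma}[Line~\ref{l:cells}]\label{lem:cells}
With probability $1-n^{-\omega(1)}$ over $Y$, all light symbols have $\lambda_i\le2w^2$, every cell has $u\in[-1,1]^M$ and $M\le n^2$, and
\begin{equation}\label{eq:budget}
|\cS|=O(\kappa w^{-2}),\qquad |\cS|\eta^2=O(tw^2),\qquad \sum_{\mathrm{cells}}b\sqrt M=O\big(w^2\sqrt{n|\cS|}\big).
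\end{equation}
\end{lemma}

From now on we condition on such a $Y$. The outputs for the light symbols and for the different cells are then independent.

\begin{lemma}[Line~\ref{l:light}]\label{lem:light}
With probability $1-O(w)$, Line~\ref{l:light} has a solution and every solution satisfies the following. Its total rate is within $O(\sqrt n)$ of the true total light rate, and its profile law is within $O(w)$ in total variation of the true profile law of the light symbols.
\end{lemma}

We measure the error in a cell by
\[
D(v)=v-u\quad\text{if }M<M_0,\qquad\qquad D(v)=\frac{T(v)-T(u)}{\sqrt M}\quad\text{if }M\ge M_0 .
\]
In both cases $D$ has bounded dimension. Projecting an unbiased estimate onto a constraint set can create a bias as large as the noise, which here is $\sqrt\eta$. For power sums the bias is much smaller.

\begin{lemma}[Lines~\ref{l:small} and~\ref{l:large}]\label{lem:bias}
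In every cell, $\|\E D(\wh u)\|_\infty=O(\eta)$, and $\E\|D(\wh u)\|_\infty^q=O_q(\eta^{q/2})$ for every even $q$.
\end{lemma}

\subsection{From small bias to indistinguishability}

Put $B=w^{-1/8}$. Call $v\in[-2,2]^M$ \emph{admissible} if $\|T(v)-T(u)\|_\infty\le B\sqrt M$. The next lemma cancels the remaining bias by moving, with small probability, a few of the true and fitted rates.

\begin{lemma}[Repair]\label{lem:repair}
For a suitable constant $M_0$, in every cell there are admissible random vectors $u^*,v,v^*$, jointly distributed with $\wh u$, such that:
\begin{enumerate}
\item[(i)] $\Pr(u^*\ne\wh u)\le n^{-10}$ and $\Pr\big((v,v^*)\ne(u,u^*)\big)=O(\eta)$;
\item[(ii)] $\|v-u\|_1$ and $\|v^*-u^*\|_1$ are always $O(\sqrt M)$;
\item[(iii)] $\E g(v)=\E g(v^*)$ for every symmetric polynomial $g$ of degree at most $L$.
\end{enumerate}
\end{lemma}

Let $P_v$ be the law of $M$ independent counts $\Poi(a+bv_i)$ listed in uniformly random order. Its mass function is a permanent. On admissible vectors it behaves like a polynomial of constant degree.

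\begin{lemma}[Polynomial likelihood]\label{lem:like}
Every cell has a set $\cG$ of count vectors and symmetric polynomials $(g_x)_{x\in\cG}$ of degree at most $L$ such that, for all admissible $v$ and all $x\in\cG$,
\[
P_v(\cG)\ge1-n^{-10},\qquad \frac{P_v(x)}{P_u(x)}\le2,\qquad\Big|\frac{P_v(x)}{P_u(x)}-g_x(v)\Big|\le n^{-10}.
\]
\end{lemma}

The last lemma turns such perturbations into a guarantee for Lipschitz properties.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $f$ be Lipschitz, symmetric and $(n,\eps,\delta)$-estimable, and let $\lambda=4np$. Let $\lambda^*,\lambda',\lambda''$ be random rate vectors with $\TV(\E\PP_{\lambda'},\E\PP_{\lambda''})\le\beta$. Suppose that, with probability at least $1-\beta$, we have $\|\lambda^*\|_1\ge3n$ and both $\ds(\lambda,\lambda')$ and $\ds(\lambda^*,\lambda'')$ are at most $n\min(\eps,1)/2$. Then
\[
\Pr\big(|f(\lambda^*)-f(p)|>3\eps\big)\le2\delta+2e^{-n/4}+3\beta .
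\]
\end{lemma}

\begin{proof}
We have $|f(x)-f(y)|\le2\ds(x,y)/\|x\|_1$ for nonzero rate vectors. On the stated event, $\lambda'$ and $\lambda''$ have total rate at least $2n$, and each perturbation changes $f$ by at most $\eps/3$. Put $\delta'=\delta+e^{-n/4}$. By \eqref{eq:h}, on a profile from $\lambda'$ the value of $h$ is within $4\eps/3$ of $f(p)$ except with probability $\delta'+\beta$. The same then holds on a profile from $\lambda''$ except with probability $\delta'+2\beta$. On that profile $h$ is also within $4\eps/3$ of $f(\lambda^*)$ except with probability $\delta'+\beta$.
\end{proof}

\section{Proof of Main Results (Theorems~\ref{thm:lower} and~\ref{thm:upper})}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:eval} and~\ref{lem:est}, $f_n$ is efficiently computable and $(n,\eps,e^{-2t})$-estimable. In the first experiment of Lemma~\ref{lem:red} its value is $0$. In the second, its value is $H/d\ge3n^\gamma\eps$ except with probability $2^{d-m/2}=o(1)$. Suppose a circuit has error at most $n^\gamma\eps$ with probability at least $2/3$ on every distribution. Comparing its output with $H/(2d)$ distinguishes the experiments with advantage $1/3-o(1)$. By Lemma~\ref{lem:red}, this is possible for only finitely many $n$.
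\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first reduce the failure probability. For $\delta\le1/3$ we have $4\delta(1-\delta)\le\delta^{1/10}$, so the median of $\lceil60\log n\rceil$ runs of an estimator fails with probability at most $\delta^{3\log n}$. After replacing $n$ by $n\lceil60\log n\rceil$, we may assume $\delta\le e^{-t}/n$ in case (a) and $\delta\le1/n$ in case (b). We run Algorithm~\ref{alg:main} with this $n$. Its at most $16nR$ samples meet the stated bound because $6\gamma<c$.

Define $\lambda^*$ from $\wh\lambda$ by using $u^*$ in place of $\wh u$ in every cell, and by using the true light rates when the event of Lemma~\ref{lem:light} fails. All auxiliary randomness is independent across cells. Then $\lambda^*=\wh\lambda$ with probability $1-O(w)$, so it suffices to analyze $f(\lambda^*)$. By admissibility and \eqref{eq:budget},
\[
\big|\|\lambda^*\|_1-4n\big|\le O(\sqrt n)+B\sum_{\text{cells}}b\sqrt M=o(n).
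\]

\emph{Case (a).} Fix a cell and $x\in\cG$, and write $\varrho(y)=P_y(x)/P_u(x)$. By Lemmas~\ref{lem:repair} and~\ref{lem:like},
\[
\E\varrho(u^*)-1=\E[\varrho(u^*)-\varrho(v^*)]+\E[\varrho(v^*)-\varrho(v)]+\E[\varrho(v)-\varrho(u)]=O(\eta).
\]
The outer terms are bounded using (i) and $0\le\varrho\le2$. The middle term is at most $2n^{-10}$ in absolute value by (iii). Let $\widetilde P$ be the mixture $\E P_{u^*}$ conditioned on $\cG$. It is within $n^{-10}$ of $\E P_{u^*}$ in total variation, and
\[
\sum_x\frac{\widetilde P(x)^2}{P_u(x)}=1+\sum_xP_u(x)\Big(\frac{\widetilde P(x)}{P_u(x)}-1\Big)^2\le1+O(\eta^2)+n^{-10}=1+O(\eta^2).
\]
Let $\widetilde\PP$ be the product of the true light profile law and the laws $\widetilde P$ of all cells. The law it induces on full profiles is within $O(w)$ of $\E\PP_{\lambda^*}$. Let $\mathcal E$ be the event $|h-f(p)|>\eps$. By Cauchy--Schwarz, \eqref{eq:h} and \eqref{eq:budget},
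\[
\widetilde\PP(\mathcal E)^2\le\big(1+O(\eta^2)\big)^{|\cS|}\,\PP_\lambda(\mathcal E)\le e^{O(tw^2)}\cdot\frac{2e^{-t}}n\le\frac2n .
\]
So on a profile from $\lambda^*$, the value of $h$ is within $\eps$ of $f(p)$ with probability $1-O(w)$. By \eqref{eq:h} it is also within $\eps$ of $f(\lambda^*)$ with probability $1-O(1/n)$. Hence $|f(\lambda^*)-f(p)|\le2\eps$ with probability $1-O(w)$.

\emph{Case (b).} Obtain $\lambda'$ from $\lambda$ by replacing $u$ with $v$ in every cell. Obtain $\lambda''$ from $\lambda^*$ by replacing $u^*$ with $v^*$. By (i), (ii) and \eqref{eq:budget},
\[
\E\|\lambda-\lambda'\|_1+\E\|\lambda^*-\lambda''\|_1=O\Big(\eta\sum_{\text{cells}}b\sqrt M\Big)=O(w\sqrt{nt})=O\big(wn\min(\eps,1)\big).
\]
By (iii) and Lemma~\ref{lem:like}, $\TV(\E P_v,\E P_{v^*})=O(n^{-10})$ in each cell. Independence and Lemma~\ref{lem:light} give $\TV(\E\PP_{\lambda'},\E\PP_{\lambda''})=O(w)$. By Markov's inequality, Lemma~\ref{lem:transfer} applies with $\beta=O(w)$, which proves the claim.
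\end{proof}

\appendix

\section{Guarantees of the hard property}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:eval}}

Suppose $G_q(p)<H$ for some $q=q^{\ma,z}$, whether or not $q\in\cQ$. Each index with $|p_{(i)}-q_i|\ge\alpha$ contributes at least $\alpha^2/(2\Gamma)=4H/Q$, so there are fewer than $Q/4$ such indices. The signs of $p_{(2j-1)}-r_{2j-1}$ therefore differ from $x_j$ in fewer than $Q/4$ places. By (C1), decoding each block of these signs recovers $\ma$ and $z$.

Thus at most one pair $(\ma,z)$ has $G_q(p)<H$, and decoding finds it. To evaluate $f_n$, we decode and test whether $z$ is in the span of $\ma$. If both steps succeed we return $\min(H,G_q(p))/d$, and otherwise $H/d$. For $p=q^{\ma,z}$ the unique pair is $(\ma,z)$ itself, which gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Let $\bar p$ be the empirical distribution of $n$ samples. Put $V=\sum_iV_i$, where $V_i=r_i(1-r_i)/(2n\Gamma)\le\sigma^2/\Gamma\le\sigma$. The estimator is
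\[
\wh f=\frac1d\min\Big\{H,\ \min_{q\in\cQ}\big(G_q(\bar p)-V\big)\Big\}.
\]

\paragraph{Bias:} We claim that, for all $p\in\Delta^\ell$ and $q\in\cQ$,
\begin{equation}\label{eq:Gbias}
|\E G_q(\bar p)-V-G_q(p)|\le\zeta G_q(p)+O(\ell/n),\qquad\text{where }\zeta=O\Big(\frac{\sigma\log n}\Gamma\Big)=\Ot(d^{-3}).
\end{equation}
By symmetry assume that $p$ is sorted. With probability $1-n^{-\omega(1)}$,
\begin{equation}\label{eq:clip}
|\min(\bar p_i,3/\ell)-\min(p_i,3/\ell)|\le\sigma\log n\quad\text{for all }i.
\end{equation}
For $p_i\le4/\ell$ this is Bernstein's inequality. For $p_i>4/\ell$ the Chernoff bound gives $\bar p_i\ge3/\ell$. Since $1/\Gamma\le\mathrm{poly}(n)$, the failure of \eqref{eq:clip} contributes $n^{-\omega(1)}$ to each expectation below.

Call $i$ \emph{far} if $|p_i-q_i|>\Gamma/2$, and \emph{regular} if none of $i-1,i,i+1$ is far. A far index contributes at least $\Gamma/8$ to $G_q(p)$. So at most $24G_q(p)/\Gamma$ indices are not regular.

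If $i$ is regular, then $p_i+\Gamma<3/\ell$ and all other entries of $p$ are at distance at least $\Gamma$ from $p_i$. Under \eqref{eq:clip} we get $\bar p_{(i)}=\bar p_i$ and $|\bar p_i-q_i|\le\Gamma$. Using $|p_i-r_i|\le2\Gamma$,
\[
\E\psi(\bar p_{(i)}-q_i)=\frac{(p_i-q_i)^2+p_i(1-p_i)/n}{2\Gamma}\pm n^{-\omega(1)}=\psi(p_i-q_i)+V_i+O(1/n).
\]
For any $i$, the value $\psi(y-q_i)$ depends only on $\min(y,3/\ell)$. Since sorting does not increase $\ell_\infty$ distance, \eqref{eq:clip} gives $|\psi(\bar p_{(i)}-q_i)-\psi(p_i-q_i)|\le\sigma\log n$. So an index that is not regular contributes $O(\sigma\log n)$ to the left side of \eqref{eq:Gbias}. Summing proves the claim.

\paragraph{Few codewords matter:} Let $\cQ_p=\{q\in\cQ:G_q(p)\le Q\Gamma/10\}$. If $q,q'\in\cQ$ come from different matrices, their words differ in more than $Q/2$ bits of the first $d$ blocks. Then $|q_i-q'_i|=2\Gamma$ for more than $Q$ indices, so $G_q(p)+G_{q'}(p)\ge Q\Gamma/2$. Hence all members of $\cQ_p$ share one matrix, and $|\cQ_p|\le2^d$.

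\paragraph{Concentration:} Changing one sample changes $G_q(\bar p)$ and $\|\bar p-p\|_1$ by at most $2/n$. Also $\E\|\bar p-p\|_1\le\sqrt{\ell/n}=\ell\sigma$. By McDiarmid's inequality, except with probability $(2^{d+1}+1)e^{-d^2t/8}\le e^{-2t}$,
\[
\|\bar p-p\|_1\le\ell\sigma+d\eps/2\qquad\text{and}\qquad|G_q(\bar p)-\E G_q(\bar p)|\le d\eps/2\quad\text{for all }q\in\cQ_p .
\]
On this event compare $\min(H,G_q(\bar p)-V)$ with $\min(H,G_q(p))$.
\begin{itemize}
\item If $q\notin\cQ_p$, then $G_q(\bar p)-V\ge Q\Gamma/10-2\ell\sigma-d\eps/2\ge H$ by \eqref{eq:scales}. Both minima equal $H$.
\item If $q\in\cQ_p$ and $G_q(p)>2H$, then $G_q(\bar p)-V\ge2H(1-\zeta)-d\eps\ge H$. Again both equal $H$.
\item If $q\in\cQ_p$ and $G_q(p)\le2H$, the minima differ by at most $2\zeta H+O(\ell/n)+d\eps/2\le d\eps$.
\end{itemize}
We used $\ell/n\le n^{-2/3}=o(\eps)$. Minimizing over $q$ gives $|\wh f-f_n(p)|\le\eps$. \qed

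\subsection{Proof of Lemma~\ref{lem:red}}

We first show that $N$ samples of $q^{\ma,z}$ can be generated from $\ma$ and a few noisy bits of $\mc z$. Index the pairs of the last block by $j\in[m]$, and put $\mu=1/(4\ell)$ and $\theta=\alpha/\mu\le1/2$. From pair $j$ split off a component with masses $(\mu+\alpha x_j,\mu-\alpha x_j)$. What remains of $q^{\ma,z}$ is nonnegative and depends only on $\ma$.

Let $N_j$ be the number of samples from component $j$. Let $S_j$ be the number of these that equal the first symbol of the pair minus the number that equal the second. Each component has mass $2\mu$, and $S_j$ is a sum of $N_j$ independent signs of mean $\theta x_j$. So the joint law of $(N_j,|S_j|)_{j\in[m]}$ does not depend on $(\ma,z)$. Given these values, the signs of the $S_j$ are independent, with means $\theta_jx_j$, where
\[
\theta_j=\frac{(1+\theta)^{|S_j|}-(1-\theta)^{|S_j|}}{(1+\theta)^{|S_j|}+(1-\theta)^{|S_j|}}\le2\theta|S_j| .
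\]
Here a zero is given a uniform sign. With probability $1-o(1)$, all $j$ satisfy $N_j\le N/\ell$ and $|S_j|\le\theta N/\ell+\sqrt{N/\ell}\log n$. By \eqref{eq:snr}, $\theta\sqrt{N/\ell}=\Ot(d^{-3/2})$, so in that case every $\theta_j\le1/d$.

Consider the following sampler.
\begin{enumerate}
\item Draw $(N_j,|S_j|)_j$, and abort if some $\theta_j>1/d$. Put each $j$ in a set $J$ independently with probability $2\theta_j$, and abort if $|J|>Q/2$.
\item For $j\notin J$ give $S_j$ a uniform sign. For $j\in J$ give it the sign $x_j$, flipped with probability $1/4$.
\item Draw the other $N-\sum_jN_j$ samples from the normalized remainder, and order all samples at random.
\end{enumerate}
Since $2m/d=o(Q)$, the sampler aborts with probability $o(1)$. Each sign has mean $2\theta_j\cdot x_j/2$, as required. So the output is within $o(1)$ in total variation of $N$ samples of $q^{\ma,z}$. Step 1 uses neither $\ma$ nor $z$. Step 2 uses only $\mc_Jz+e$, where $\mc_J$ consists of the rows in $J$ and $e$ is Bernoulli$(1/4)$ noise. Step 3 uses only $\ma$.

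Now take an LPN instance with $Q/2\le\mathrm{poly}(d)$ rows. Run Step 1, and let $(\mb,y)$ be the first $|J|$ rows of the instance. By (C2), $\mc_J$ has full row rank. Draw $\ma$ uniformly among the solutions of $\mc_J\ma=\mb$. As $\mb$ is uniform, $\ma$ is uniform and independent of Step 1. Run Steps 2 and 3 with $y$ as the noisy bits.

If $y=\mb s+e=\mc_J\ma s+e$, this is the sampler for $q^{\ma,\ma s}$. If $y$ is uniform, it is the sampler for $q^{\ma,z}$ with independent uniform $z$, because $\mc_Jz+e$ is then uniform as well. The reduction takes time $\mathrm{poly}(n)=\mathrm{poly}(d)$, so Assumption~\ref{as:lpn} gives the lemma. \qed

\section{Guarantees of Algorithm~\ref{alg:main}}\label{app:alg}

We use three facts about $Z\sim\Poi(\mu)$. First, for $x\ge1$,
\begin{equation}\label{eq:tail}
\Pr\big(|\sqrt Z-\sqrt\mu|>x\big)\le4\mu e^{-x^2}.
\end{equation}
For $\mu\ge1$ this follows from the Chernoff bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. For $\mu<1$ the event forces $Z>x^2$, which has probability at most $\mu/\lceil x^2\rceil!$. The other two facts are direct computations for $F(z)=e^{-\mu z}(1+z)^Z$:
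\begin{equation}\label{eq:gen}
\E F(z)F(z')=e^{\mu zz'},\qquad \E|F(z)|^q=\exp\big(\mu(|1+z|^q-1-q\,\mathrm{Re}\,z)\big).
\end{equation}

Take $\mu=R\lambda_i$ with $\lambda_i=a+bu_i$, and define $\xi_{i,r}$ by $F(y/(Rb))=\sum_r\xi_{i,r}y^r/r!$. The right side of \eqref{eq:Psi} equals $e^{u_iy}F(y/(Rb))$. So
\begin{equation}\label{eq:xi}
\Psi_j(Z_i)=u_i^j+\sum_{r=1}^j\binom jr u_i^{j-r}\xi_{i,r},\qquad \E\xi_{i,r}^2=r!\Big(\frac{\lambda_i}{Rb^2}\Big)^r,
\end{equation}
and by \eqref{eq:gen} the $\xi_{i,r}$ with $r\ge1$ are centered and uncorrelated.

\subsection{Proof of Lemma~\ref{lem:cells}}

Apply \eqref{eq:tail} with $x^2=Rw^4\ge w^{-2}$ and sum over $i$. Except with probability $16nRe^{-1/w^2}$, every symbol has
\[
(s(i)-1)w^2\le\sqrt{\lambda_i}\le(s(i)+2)w^2 .
\]
Light symbols then have $\lambda_i\le(w+w^2)^2\le2w^2$. In a cell, $|\lambda_i-a|\le(4s+4)w^4\le b$. Note also that
\begin{equation}\label{eq:ab}
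a\ge w^2,\qquad b/a\le5w,\qquad b/\sqrt a=5w^2 .
\end{equation}
Thus $a+by\in[a/2,2a]$ for $|y|\le2$, and $\sum_{\text{cells}}Ma\le8n$. This gives $M\le8n/w^2\le n^2$. The cell indices are distinct positive integers, so it also gives $w^4|\cS|^3/3\le8n$. With $|\cS|\le k$ and $\eta^2\le w^4t/\kappa$ we obtain the first two bounds in \eqref{eq:budget}. The third follows from $b\sqrt M=5w^2\sqrt{Ma}$ and Cauchy--Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:light}}

Let $S_j=\sum_{i\text{ light}}\lambda_i^j$, which is nonincreasing in $j$. By \eqref{eq:xi} with $a=0$ and $b=1$, the estimate $\wh S_j$ is unbiased and has variance $\sum_{r=1}^j\binom jr^2r!\,S_{2j-r}/R^r=O(S_j/R)$. By Chebyshev's inequality, with probability $1-O(w)$ we have $|\wh S_j-S_j|\le w\sqrt{S_j}$ for all $j\in[L]$. Assume this event.

Rounding the true light rates down to the grid changes each $S_j$ by at most $w^2$. The rounded power sums satisfy $|S_j'-\wh S_j|\le2w^2+w\sqrt{S'_j}$, so Line~\ref{l:light} has a solution. For any solution, $|S'_j-S_j|\le w(1+\sqrt{S_j}+\sqrt{S'_j})$, and hence
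\begin{equation}\label{eq:S}
|S'_j-S_j|\le4w(1+\sqrt{S_j}),\qquad j\in[L].
\end{equation}
The case $j=1$ gives the claim about total rates. It also gives $S_{L+1},S'_{L+1}\le5n(2w^2)^L\le w$. So under either set of rates, a count above $L$ occurs with probability at most $w$.

We use a theorem of Roos \cite{Roo99}, in the form applied in \cite{Val11}. Suppose items $i$ independently fall in at most one of $L$ classes, with probability $\pi_{ij}$ for class $j$. Then the vector of class sizes is within total variation $O\big(\sum_j\sum_i\pi_{ij}^2/\sum_i\pi_{ij}\big)$ of independent Poisson variables with the same means.

Let class $j$ consist of the light symbols with count $j$. Then $\pi_{ij}\le2w^2$, so the error is $O(w^2)$ for both sets of rates. The true means are
\[
\varphi_j=\sum_{i\text{ light}}\frac{e^{-\lambda_i}\lambda_i^j}{j!}=\sum_{r\ge0}\frac{(-1)^rS_{j+r}}{j!\,r!},
\]
and the fitted means $\varphi_j'$ are given by the same series in $S'$. Since $S_j=O(\varphi_j)$, \eqref{eq:S} gives $|\varphi_j-\varphi'_j|=O(w(1+\sqrt{\varphi_j}))$. Finally,
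\[
\TV\big(\Poi(\varphi_j),\Poi(\varphi_j')\big)\le\min\Big\{|\varphi_j-\varphi_j'|,\ \big|\sqrt{\varphi_j}-\sqrt{\varphi_j'}\big|\Big\}=O(w).
\]
Summing over $j\in[L]$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

By \eqref{eq:ab}, $\mu=R\lambda_i\ge1$ and $\lambda_i/(Rb^2)\le\eta$. For even $q$, \eqref{eq:gen} shows that $\E|F(z)|^q=O_q(1)$ on the circle $|z|=\mu^{-1/2}$. Cauchy's formula and Minkowski's inequality give
\begin{equation}\label{eq:ximom}
(\E|\xi_{i,r}|^q)^{1/q}=O_q(\eta^{r/2}),\qquad r\in[L].
\end{equation}

Suppose $M<M_0$. Then $|\wh u_i-u_i|\le|\xi_{i,1}|$. Clipping occurs only if $|\xi_{i,1}|>1$, so $|\wh u_i-u_i-\xi_{i,1}|\le\xi_{i,1}^2$. Both claims follow.

Suppose $M\ge M_0$. Since $u$ is feasible in Line~\ref{l:large}, we have $\|T(\wh u)-T(u)\|_\infty\le2\|\wh T-T(u)\|_\infty+\eta$. Each $\wh T_j-T_j(u)$ is a sum of $M$ independent centered terms with $L^q$ norm $O_q(\sqrt\eta)$. The Marcinkiewicz--Zygmund inequality gives the moment bound.

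For the bias we exhibit a feasible point much closer to $\wh T$ than $u$ is. Write $\xi=(\xi_{i,1})_i$ and $u^{j}=(u_i^{j})_i$. By \eqref{eq:xi},
\[
\wh T_j=T_j(u)+j\langle u^{j-1},\xi\rangle+W_j,\qquad \E W_j^2=O(M\eta^2).
\]
Let $\Pi$ be the orthogonal projection of $\R^M$ onto the span of $u^0,\dots,u^{L-1}$. Then $\langle u^{j-1},\xi\rangle=\langle u^{j-1},\Pi\xi\rangle$ for $j\in[L]$, and $\E\|\Pi\xi\|_2^2\le L\eta$.

If $\|\Pi\xi\|_2\le1$, then $u+\Pi\xi\in[-2,2]^M$, and Taylor's theorem gives
\[
\|T(u+\Pi\xi)-\wh T\|_\infty\le\|W\|_\infty+O(\|\Pi\xi\|_2^2).
\]
If $\|\Pi\xi\|_2>1$, then $\|T(u)-\wh T\|_\infty\le\|W\|_\infty+L\sqrt M\|\Pi\xi\|_2^2$. In both cases
\[
\|T(\wh u)-\wh T\|_\infty\le\eta+\|W\|_\infty+O(\sqrt M\|\Pi\xi\|_2^2).
\]
The right side has mean $O(\sqrt M\eta)$. Since $\E\wh T=T(u)$, we get $\|\E D(\wh u)\|_\infty=O(\eta)$. \qed

\section{Proof of Lemma~\ref{lem:repair}}

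\paragraph{A reachable cube:} The map $y\mapsto T(y)/L$ on $\R^L$ has a nonsingular Vandermonde Jacobian at any point with distinct coordinates. So the image of $[-1,1]^L$ contains a cube $z_0+[-3\tau,3\tau]^L$, where $\|z_0\|_\infty\le1$ and $\tau\in(0,1)$ depend only on $L$.

We claim that each cell has a cube $\mathcal C$ of side $2\tau$, with center of norm $O(1)$, such that the following holds. For every $y\in[-2,2]^M$ with $\|D(y)\|_\infty\le\tau$ and every $z\in\mathcal C$, some $y^z\in[-2,2]^M$ differs from $y$ in $O(\sqrt M)$ coordinates and has $D(y^z)=z$.

If $M<M_0$, take $\mathcal C=[-\tau,\tau]^M$ and $y^z=u+z$. Otherwise put $M'=L\lceil\sqrt M\rceil$. We choose $M_0$ so that $M\ge M_0$ implies $M'\le M$ and $2^L\sqrt{LM'}\le\tau M'$. For a uniform subset $J$ of size $M'$, each $T_j(y_J)$ has mean $\frac{M'}MT_j(y)$ and variance at most $4^LM'$. So we can fix $J$ with
\[
\Big\|T(y_J)-\frac{M'}MT(y)\Big\|_\infty\le\tau M'.
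\]
Let $\mathcal C$ have center $z_1=\frac{M'}{\sqrt M}\big(z_0-\frac{T(u)}M\big)$. This point does not depend on $y$, and $\|z_1\|_\infty\le4L$. To reach $z\in\mathcal C$ by changing only the coordinates in $J$, the new coordinates must have power sums
\[
M'z_0+\sqrt M(z-z_1)-\Big(1-\frac{M'}M\Big)\sqrt M\,D(y)+\Big(T(y_J)-\frac{M'}MT(y)\Big).
\]
This vector lies in $M'(z_0+[-3\tau,3\tau]^L)$. It is therefore realized by $L$ points of $[-1,1]$, each repeated $\lceil\sqrt M\rceil$ times. The claim follows.

\paragraph{Truncation:} Let $u^*=\wh u$ if $\|D(\wh u)\|_\infty\le\tau$, and $u^*=u$ otherwise. Since $\eta\le n^{-2\gamma}$, Lemma~\ref{lem:bias} with a large constant $q$ gives $\Pr(u^*\neq\wh u)\le n^{-10}$. Truncation changes the mean of $D$ by at most $\E\|D(\wh u)\|_\infty^2/\tau=O(\eta)$. A monomial of degree at least two in $D(u^*)$ is bounded by $\|D(\wh u)\|_\infty^2$. So every nonconstant monomial in $D(u^*)$ has mean $O(\eta)$.

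\paragraph{Cancellation:} Take the product grid in $\mathcal C$ with $L+1$ equally spaced points on each axis. Let $e_z$ be its Lagrange basis polynomials. Their number, degrees and coefficients are $O(1)$, so
\[
c_z:=\E e_z(D(u^*))-e_z(0)=O(\eta).
\]
Every polynomial $G$ of degree at most $L$ equals $\sum_zG(z)e_z$. Hence
\begin{equation}\label{eq:interp}
\E G(D(u^*))+\sum_zc_z^-G(z)=G(0)+\sum_zc_z^+G(z),
\end{equation}
where $c_z^\pm$ are the positive and negative parts. Taking $G=1$ shows that $c^+$ and $c^-$ have the same total $\beta=O(\eta)$.

Independently of $u^*$, with probability $1/(1+\beta)$ put $(v,v^*)=(u,u^*)$. Otherwise draw $z\sim c^+/\beta$ and $z'\sim c^-/\beta$. Let $v$ be the vector $y^z$ of the claim for $y=u$, and let $v^*$ be the vector $y^{z'}$ for $y=u^*$. Then (i) and (ii) hold. All three vectors have $\|D\|_\infty=O(1)$, so they are admissible for large $n$.

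A symmetric polynomial of degree at most $L$ is a polynomial of degree at most $L$ in $D$. This is immediate for $M<M_0$ and follows from Newton's identities otherwise. Dividing \eqref{eq:interp} by $1+\beta$ gives (iii). \qed

\section{Proof of Lemma~\ref{lem:like}}\label{app:like}

We begin with a multilinear variant of the inequality in \cite{HNW24}. For $z_1,\dots,z_l\in\R^M$, let $U(z_1,\dots,z_l)$ be the average of $z_1(i_1)\cdots z_l(i_l)$ over tuples of distinct indices.

\begin{lemma}\label{lem:mac}
Let $1\le l\le M$. If $\|z_r\|_\infty\le1$ and $|\sum_iz_r(i)|\le\sqrt M$ for all $r$, then $|U(z_1,\dots,z_l)|\le e^{5l/2}\binom Ml^{-1/2}$.
\end{lemma}

\begin{proof}
The number $l!\binom MlU$ is the coefficient of $y_1\cdots y_l$ in $\prod_i(1+\zeta_i)$, where $\zeta_i=\sum_ry_rz_r(i)$. Take complex $y_r$ of modulus $(Ml)^{-1/2}$. Then $|\sum_i\zeta_i|\le\sqrt l$ and $\sum_i|\zeta_i|^2\le l$. Since $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$, the product has modulus at most $e^{3l/2}$. By Cauchy's estimate the coefficient is at most $e^{3l/2}(Ml)^{l/2}$ in absolute value. Now use $l!\ge(l/e)^l$ and $(M/l)^l\le\binom Ml$.
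\end{proof}

\paragraph{One count:} The likelihood ratio of $\Poi(a+by)$ to $\Poi(a)$ at a count $x$ is
\[
K(y,x)=e^{-by}(1+by/a)^x=1+\sum_{j\ge1}K_j(x)y^j .
\]
Let $\E_0$ denote expectation under $\Poi(a)$. By \eqref{eq:gen},
\begin{equation}\label{eq:charlier}
\E_0K_j=0,\qquad\E_0K_j^2=(b^2/a)^j/j! .
\end{equation}
Call $x$ \emph{typical} if $|x-a|\le(1+\sqrt a)\log^2n$. By \eqref{eq:ab} and Bernstein's inequality, a $\Poi(a+by)$ count with $|y|\le2$ is typical with probability $1-n^{-\omega(1)}$.

Put $\rho=\sqrt w$. For complex $|y|\le1/\rho$, the number $z=by/a$ has $|z|\le5\sqrt w$ and $\sqrt a|z|\le5w^{3/2}$. For typical $x$ we get
\[
\log K(y,x)=(x-a)z+x(\log(1+z)-z)=o(1).
\]
So $|K(y,x)-1|\le1/2$ on this disc, and $|K_j(x)|\le\rho^j/2$. Let $\bar K(x)=\frac1M\sum_iK(u_i,x)$, which is at least $1/2$ for typical $x$. Define
\[
\alpha_j(y)=y^j-\frac{T_j(u)}M,\qquad\beta_j(x)=\frac{K_j(x)}{\rho^j\bar K(x)}\,\mathbf 1\{x\text{ typical}\}.
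\]
Then $|\beta_j|\le1$, and for typical $x$,
\begin{equation}\label{eq:centered}
\frac{K(y,x)}{\bar K(x)}=1+\sum_{j\ge1}\rho^j\alpha_j(y)\beta_j(x).
\end{equation}
For admissible $v$ and every $j\ge1$ we have
\begin{equation}\label{eq:alpha}
|\alpha_j(v_i)|\le B^j,\qquad\Big|\sum_i\alpha_j(v_i)\Big|\le B^j\sqrt M .
\end{equation}
For $j\le L$ the second bound is admissibility. For $j>L$ the sum is at most $2^{j+1}M\le2^{j+1}n\sqrt M$, and $(B/2)^j\ge2n$.

\paragraph{The set $\cG$:} Let $\cG$ consist of the vectors of typical counts with $|\sum_i\beta_j(x_i)|\le B^j\sqrt M$ for all $j\ge1$. This set is invariant under permutations, so we may compute $P_v(\cG)$ with independent $X_i\sim\Poi(a+bv_i)$. We have
\[
\sum_i\E\beta_j(X_i)=M\,\E_0[\beta_j\bar K]+\sum_{r\ge1}\E_0[\beta_jK_r]\sum_i\alpha_r(v_i).
\]
The first term equals $-M\rho^{-j}\E_0[K_j\mathbf 1\{\text{not typical}\}]$. By \eqref{eq:charlier}, $\E_0K_j^2\le\rho^{2j}$, so Cauchy--Schwarz bounds this term by $Mn^{-\omega(1)}\le1$. The second term is at most $\sqrt M\sum_{r\ge1}(\rho B)^r\le\sqrt M$ in absolute value. Hoeffding's inequality now gives
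\[
1-P_v(\cG)\le n^{-\omega(1)}+\sum_{j\ge1}2e^{-(B^j-2)^2/2}\le n^{-10}.
\]

\paragraph{The expansion:} For $x\in\cG$ and a uniform permutation $\pi$, let
\[
\Lambda_x(v)=\E_\pi\prod_i\frac{K(v_{\pi(i)},x_i)}{\bar K(x_i)},\qquad\text{so that}\qquad\frac{P_v(x)}{P_u(x)}=\frac{\Lambda_x(v)}{\Lambda_x(u)}.
\]
Substitute \eqref{eq:centered} and expand the product. With $\alpha_j$ and $\beta_j$ applied coordinatewise,
\[
\Lambda_x(v)=1+\sum_{l=1}^M\binom Ml\sum_{j_1,\dots,j_l\ge1}\rho^{j_1+\dots+j_l}\,U\big(\alpha_{j_1}(v),\dots,\alpha_{j_l}(v)\big)\,U\big(\beta_{j_1}(x),\dots,\beta_{j_l}(x)\big).
\]
A term of weight $r=j_1+\dots+j_l$ is a symmetric polynomial in $v$ of degree at most $r$. Apply Lemma~\ref{lem:mac} to both averages, using \eqref{eq:alpha} and the definition of $\cG$. The binomial coefficients cancel, so the term is at most $e^{5l}(\rho B^2)^r\le(e^5w^{1/4})^r$ in absolute value. There are at most $2^r$ terms of weight $r$.

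Hence $\Lambda_x(v)=1+o(1)$ for all admissible $v$, including $u$, and the ratio is at most $2$. The terms of weight above $L$ sum to $O(w^{L/4})=O(n^{-12})$. Let $g_x$ be the sum of the terms of weight at most $L$, including the constant term, divided by $\Lambda_x(u)$. \qed

\section{Proof of Theorem~\ref{thm:free}}

Here a linear program suffices, because at this accuracy we can afford independent rounding. Assume $c<1/3$. After taking medians and multiplying $n$ by a constant, $f$ is $(n,\eps,1/100)$-estimable. In this appendix $L=\lceil\frac c4\log n\rceil$, $R$ is a large constant depending on $c$, and $W^2=\lceil2\log n\rceil/R\ge1$.

\paragraph{Cells:} Draw $Y,Z$ as in Algorithm~\ref{alg:main}, and group all symbols into cells by $s(i)=\lfloor W^{-1}\sqrt{Y_i/R}\rfloor$. For the cell with index $s$, put $a=\max(s-1,0)^2W^2$ and $b=(s+2)^2W^2-a$. By \eqref{eq:tail}, with probability $1-O(1/n)$ all $u_i=(\lambda_i-a)/b$ lie in $[0,1]$. Condition on such a $Y$.

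As in Lemma~\ref{lem:cells}, there are $O(n^{1/3})$ nonempty cells. Let $M$ and $\Lambda$ be the size and total rate of a cell. For $s\ge2$ we have $b^2\le225W^2a$, and for $s\le1$ we have $a=0$ and $b\le9W^2$. In every nonempty cell,
\begin{equation}\label{eq:wide}
b^2T_1(u)\le225W^2\Lambda,\qquad\frac{\lambda_i}{Rb^2}\le\frac1{RW^2}\le\frac1L,\qquad W^2\le b=O(W\sqrt n).
\end{equation}

\paragraph{The algorithm:} In each cell compute $\wh T_j=\sum_i\Psi_j(Z_i)$ for $j\in[L]$. By linear programming, find a nonnegative measure $\wh\mu$ of mass $M$, supported on the multiples of $1/(Lkn)$ in $[0,1]$, that minimizes $\max_j|\int y^jd\wh\mu-\wh T_j|$. Draw $\wh u_1,\dots,\wh u_M$ independently from $\wh\mu/M$ and put $\wh\lambda_i=a+b\wh u_i$. Return $\wh\lambda/\|\wh\lambda\|_1$, with the same default output as before.

\paragraph{Moment error:} By \eqref{eq:xi} and \eqref{eq:wide}, $\Psi_j(Z_i)$ has variance at most $4^j\lambda_i/b^2$. Let $\mu$ have a unit atom at each $u_i$, and put $\chi=\max_{j\in[L]}|\int y^jd(\wh\mu-\mu)|$. Rounding $\mu$ to the grid changes its moments by at most $1/n$. Therefore
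\[
\E\chi\le2\E\|\wh T-T(u)\|_\infty+1/n\le2^{L+2}\sqrt\Lambda/b+1/n .
\]
Let $\nu$ be the signed measure on $\{0,1/L,\dots,1\}$ with the same moments of orders $0,\dots,L$ as $\wh\mu-\mu$. The Lagrange polynomial of the node $l/L$ has coefficients of total absolute value at most $(2L)^L/(l!(L-l)!)$. So the positive and negative parts $\nu^\pm$ have a common mass $\beta\le11^L\chi$. Since $\sum_{\text{cells}}\sqrt\Lambda=O(n^{2/3})$ and $22^L=o(n^c)$,
\begin{equation}\label{eq:move}
\E\sum_{\text{cells}}b\big(\chi+\beta+\sqrt{T_1(u)}\big)=O\big((22^L+W)n^{2/3}\big)=o\big(n\min(\eps,1)\big).
\end{equation}

\paragraph{The perturbations:} The probability measures $\pi=(\mu+\nu^+)/(M+\beta)$ and $\wh\pi=(\wh\mu+\nu^-)/(M+\beta)$ have the same first $L$ moments. Define $\lambda'$ and $\lambda''$ by drawing the $M$ rescaled rates of each cell independently from $\pi$ and $\wh\pi$ respectively.

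The draws from $\wh\pi$ can be coupled to differ from $\wh u$ in at most $\beta$ coordinates on average. The draws from $\pi$ can be coupled in the same way to a vector $u'$ of $M$ independent draws from $\mu/M$. Moreover,
\[
\E\,\ds(u,u')=\int_0^1\E\big|\#\{i:u_i'>y\}-\mu((y,1])\big|\,dy\le\int_0^1\sqrt{\mu((y,1])}\,dy\le\sqrt{T_1(u)}.
\]
By \eqref{eq:move}, both $\ds(\lambda,\lambda')$ and $\ds(\wh\lambda,\lambda'')$ have mean $o(n\min(\eps,1))$. Given $Z$, the mean of $\|\wh\lambda\|_1$ is within $\sum_{\text{cells}}b\chi$ of $4n$, and its variance is at most $\max b$ times its mean. So $\|\wh\lambda\|_1\ge3n$ with probability $1-o(1)$.

\paragraph{Indistinguishability:} Expand the measure $\Poi(a+by)$ in powers of $y$. For $s\ge2$, the coefficient of $y^j$ has $\ell_1$ norm at most $(15W)^j/\sqrt{j!}$ by \eqref{eq:charlier}. For $s\le1$, expanding the generating function $e^{by(z-1)}$ bounds it by $(2b)^j/j!\le(18W^2)^j/j!$. For $R$ large in terms of $c$, both bounds sum to at most $n^{-3}$ over $j>L$.

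The moments of $\pi$ and $\wh\pi$ of any order $j>L$ differ by at most their common first moment, which is at most $(T_1(u)+\beta)/M$. Summing over all symbols and averaging over $Z$,
\[
\TV(\E\PP_{\lambda'},\E\PP_{\lambda''})\le n^{-3}\,\E\sum_{\text{cells}}(T_1(u)+\beta)=O(n^{-2}),
\]
by \eqref{eq:wide} and \eqref{eq:move}. Lemma~\ref{lem:transfer}, with $\lambda^*=\wh\lambda$, now bounds the failure probability by $1/50+o(1)\le1/10$. \qed

\end{document}
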